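# Ex Ante and Ex Post Welfare Under Bayes Treatment Rules with Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Manski (1999) showed that the welfare realized by a treatment rule stays near its expectation if there are many small covariate cells and each cell is treated according to its own independent sub-sample. This paper asks whether the same holds for Bayes rules, which may pool data across cells in any manner. I consider two treatments, $K$ cells, outcomes taking $L$ values in $[0,1]$, and a randomized experiment on a simple random sample of $N\ge K$ subjects. I study the sampling variance of realized welfare, averaged over the prior.

This variance can be of order $K/N$, so it need not vanish when cells are numerous. The main finding is that, for every prior, it is at most of order $\sqrt K/N$, up to factors logarithmic in $K$ and $L$, whenever $N$ is optimal for some constant cost per subject. The same bound holds on average over any doubling of the sample size. With many equal cells and unrestricted allocations, the worst-case share of sample sizes in a doubling at which the variance has order $K/N$ is of exact order $\min\{1,\sqrt{(\log L)/K}\}$. If, in addition, outcomes are binary and $K\le N\le 40K$, the worst-case variance at a cost-optimal sample size is $N^{-1/2}$ up to logarithms.

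## 1. Introduction

A statistical treatment rule (STR) is usually judged ex ante, by its expected welfare across samples. The population, however, lives with the allocation chosen from one sample. The Lemma in Section 2.4 of Manski (1999) connects the two perspectives. If each covariate cell is treated according to its own independent sub-sample, the variance of realized welfare is at most one quarter of the largest cell probability. Errors in different cells average out.

Planners with many cells have good reason to pool information across them, as in Dehejia (2005), Ishihara and Kurisu (2024), and Chen et al. (2026). Pooling removes the independence on which the Lemma rests, since one turn in the data may change many treatments at once. The question I pose is: Can optimality take the place of independence? That is, must the realized welfare of a Bayes rule be near its expected welfare, whatever the prior?

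The best bound I know of that covers all priors is a variance of order $K/N$. It follows from the uniform-convergence reasoning used for regret by Kitagawa and Tetenov (2018), and it is uninformative when $K$ is proportional to $N$. I show that this bound cannot be improved at every sample size. But with finitely many outcome values, a Bayes rule can have a high variance only if a few more subjects would be very valuable. A planner who weighs the value of subjects against their cost does not stop at such a point. For this planner, $K$ may be replaced by $\sqrt K$, up to logarithms of $K$ and $L$.

Other work on the sampling risk of decision rules proceeds differently. Manski and Tetenov (2023) and Kitagawa, Lee, and Qiu (2022) change the criterion by which rules are evaluated. Barnhard, Opocher, and Singh (2026) control fluctuations in welfare through a rule's sensitivity to one observation. Besbes and Rieger (2026) study the riskiness of post-sample regret. I keep the expected welfare criterion and assume no stability.

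The closest results in spirit lie outside econometrics. Montanari (2008) and Barbier and Macris (2019) show that posterior correlations and overlaps are well behaved after averaging over a small amount of side information. Tillich and Zémor (2000) establish sharp thresholds for decoding linear codes. These results do not bound the variance of the payoff to a discontinuous Bayes decision under an arbitrary prior.

Section 2 sets out the problem. Section 3 states the findings and credits the tools behind them. Section 4 discusses their use and limits. The main proofs are in an Appendix.

## 2. The Planner's Problem

### 2.1. Allocations and the Sampling Process

The covariate space $X$ has $K$ elements, with known probabilities $P(x)$. The treatments are $T=\{0,1\}$. Outcomes lie in a known set $Y\subset[0,1]$ that has $L$ elements, including 0 and 1. A *state* $\theta$ specifies the distribution of $y(t)$ given $x$, for every $(x,t)$.

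An *allocation* is a map $a:X\to T$. The planner chooses from a nonempty set $\mathcal A$ of allocations, which may reflect budgetary or legal constraints. Welfare is

$$U(\theta,a)=\sum_{x\in X}P(x)\,E_\theta[y(a(x))\mid x].$$

Subjects are drawn independently from the population and assigned treatments by a fair coin. I use this protocol, rather than Manski's stratified one, so that the sample can grow one subject at a time. Subject $i$ yields $z_i=(x_i,t_i,y_i)\in Z=X\times T\times Y$. The sample is $\psi_N=(z_1,\dots,z_N)$, and $Q_\theta$ denotes sampling probability.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. Bayes Rules

Let $\Pi$ be any prior on the states. Unsubscripted $E$ and $\Pr$ refer to the joint distribution of state and data. A *Bayes rule* $\zeta_N$ selects an allocation in $\mathcal A$ that maximizes $E[U(\theta,a)\mid\psi_N]$, with any non-random resolution of ties. Its ex post welfare is $U_N=U(\theta,\zeta_N(\psi_N))$, and its ex ante welfare is $W_N(\theta)=E_\theta U_N$. Define

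$$B_N=\int W_N(\theta)\,d\Pi,\qquad V_N=\int \operatorname{Var}_\theta(U_N)\,d\Pi .\tag{1}$$

Thus $V_N$ is the prior mean of the variance that Manski studied. The sequence $B_N$ is nondecreasing and bounded by $B^*=\int\max_{a\in\mathcal A}U(\theta,a)\,d\Pi$.

Call a sample size *cost-optimal* if it maximizes $B_N-\kappa N$ over $N\ge0$ for some $\kappa>0$.

The following standard argument supplies a benchmark.

**Lemma:** Let $D_N=\max_{a\in\mathcal A}U(\theta,a)-U_N$. For $N\ge1$,

$$E D_N^4\le C(K/N)^2,\qquad B^*-B_N\le C\sqrt{K/N},\qquad V_N\le CK/N.\tag{2}$$

**Proof:** An unbiased estimate of welfare is

$$\hat U(a)=\frac2N\sum_{i\le N}y_i\,1[t_i=a(x_i)].\tag{3}$$

Let $\Gamma=\max_a|\hat U(a)-U(\theta,a)|$. Hoeffding's inequality gives $Q_\theta(\Gamma>u)\le2^{K+1}e^{-Nu^2/2}$, so $E\Gamma^4\le C(K/N)^2$. For every $a$, the posterior mean of $U(\theta,a)$ is within $\Gamma+E[\Gamma\mid\psi_N]$ of $U(\theta,a)$. Hence $D_N\le2\Gamma+2E[\Gamma\mid\psi_N]$, which gives the first bound. The others follow from $B^*-B_N=ED_N$ and $V_N\le ED_N^2$. Q.E.D.

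The average over states in (1) cannot be replaced by a maximum.

**Example:** Take two equal cells, binary outcomes, and unrestricted allocations. The prior is uniform on two states $\theta_\pm$. In cell 1, both treatments succeed with probability $\frac12\pm\frac14$. In cell 2, treatment 1 succeeds with probability $\frac12\pm\frac14$ and treatment 0 with probability $\frac12\mp\frac14$.

Suppose that the true state agrees with $\theta_-$ in cell 1 and with $\theta_+$ in cell 2. Each subject's log likelihood ratio is then $\pm\log3$ with equal probability. For every odd $N$, the Bayes rule errs in cell 2 with probability $\frac12$, and its welfare has variance $1/64$. ■

## 3. The Variance of Ex Post Welfare

### 3.1. Bounds That Hold for Every Prior

**Proposition 1:** In the setting of Section 2, take any $P(x)$, $\mathcal A$, $\Pi$, and Bayes rules. Let $n\ge K$.

(a) If $n$ is cost-optimal, then

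$$V_n\le \frac{C\log(2K)\sqrt{K\log(KL)}}{n}.\tag{4}$$

(b) Whether or not $n$ is cost-optimal, for every $\delta\in(0,1]$,

$$\sum_{N=n}^{2n-1}\Big(V_N-\frac{\delta K}{n}\Big)_+\le C\log(2/\delta)\sqrt{K\log(2L/\delta)}.\tag{5}$$

In particular, the average of $V_N$ over $n\le N<2n$ obeys the bound in (4). ■

The proof shows that dispersion in welfare creates an opportunity. If some samples lead to much better allocations than others, a small edit often turns a poor sample into a better one. With a few more subjects, a planner could generate many edits, apply $\zeta_N$ to each, and test the resulting allocations. The Bayes rule for the enlarged sample must do at least as well as this competitor. Hence a large variance forces $B_N$ to rise steeply. By (2), it cannot do so for long, and it cannot do so just after a cost-optimal sample size. The competitor is only a device of the proof and need never be computed.

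The argument draws on earlier ideas. That small edits carry most samples into any event of moderate probability is the blowing-up principle of Ahlswede, Gács, and Körner (1976). Kosut and Kliewer (2019) combine this principle with a small side channel. Liu, van Handel, and Verdú (2020) sharpen its applications using the reverse hypercontractive inequality of Mossel, Oleszkiewicz, and Sen (2013). Testing candidates on fresh data is familiar from confidence boosting (Haussler et al., 1991).

Lemma A1 below is a variant of the Mossel–Oleszkiewicz–Sen inequality. Resampling a fraction $s$ of the observations yields their inequality with exponents of order $s$. I show that also offering one actual replacement for a fraction $r\ge s$ of the observations raises the exponents to order $r/\log(er/s)$.

### 3.2. Priors That Attain the Bounds

**Proposition 2:** There are absolute constants $c_*>0$ and $K_0$ with the following property. Let $K\ge K_0$, let $P(x)=1/K$, and let all allocations be feasible.

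(a) For every $n\ge K$ and every outcome set $Y$, there is a prior under which all Bayes rules have $V_N\ge c_*K/n$ for at least

$$c_*\,n\min\{1,\sqrt{(\log L)/K}\}$$

of the sample sizes $n\le N<2n$.

(b) With binary outcomes, there are a prior and a cost-optimal $N\in[K,40K]$ at which every Bayes rule has $V_N\ge c_*/\sqrt{N\log N}$. ■

The prior is uniform on many nearly orthogonal patterns of treatment effects. Near a critical sample size, chance determines whether the data reveal the pattern, so the treatments of many cells succeed or fail together. This adapts Shannon's random coding and the information-density analysis of codes near capacity (Verdú and Han, 1994; Polyanskiy, Poor, and Verdú, 2010).

The two propositions determine how often the benchmark (2) can be attained, with no logarithmic gap.

**Corollary:** Under the conditions of Proposition 2(a), fix $0<\delta\le\min(c_*,1)$. Let $\phi$ be the largest share, across priors and Bayes rules, of sample sizes $n\le N<2n$ at which $V_N\ge\delta K/n$. Then

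$$c_*\min\{1,\sqrt{(\log L)/K}\}\le\phi\le C_\delta\min\{1,\sqrt{(\log L)/K}\},$$

where $C_\delta$ depends only on $\delta$. ■

For the upper bound, apply (5) with $\delta/2$. Each sample size counted by $\phi$ contributes at least $\delta K/(2n)$ to the sum.

**Illustration:** Let there be $K=n$ equal cells, with binary outcomes and unrestricted allocations. For rules using independent sub-samples, Manski's Lemma bounds the variance by $1/(4n)$. A Bayes rule can instead have a variance that stays above a small positive constant as $n$ grows. The number of sample sizes between $n$ and $2n$ at which this occurs can be of order $\sqrt n$, and no more. Averaged over these sample sizes, the worst-case variance lies between $cn^{-1/2}$ and $Cn^{-1/2}(\log n)^{3/2}$.

The outcome scale matters. If $L\ge e^K$, the variance can stay above a positive constant at a fixed share of the sample sizes. Hence boundedness of outcomes, which suffices for Manski's Lemma, does not suffice here. ■

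## 4. Using Expected Welfare to Anticipate Realized Welfare

Let $\zeta'$ be any other STR using $N$ subjects, with prior-mean variance $V'$. Consider the event that its ex ante welfare differs from $W_N(\theta)$ by at least $u$, yet the ex post ranking of the two rules fails to agree with the ex ante ranking. By Chebyshev's inequality, this event has probability at most $2(V_N+V')/u^2$. Proposition 1 therefore extends Manski's reconciliation of the two rankings to Bayes rules that pool across cells, provided that the sample size is cost-optimal or typical and the outcome scale is not extremely fine.

The findings have limits. They concern states that are typical under the prior, and the Example shows that they give no protection against a misspecified one. The constants are not tuned for numerical use. Finally, although the Corollary is sharp up to constants, I do not know the exact logarithmic factor in (4).

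## Appendix: Proofs of the Propositions

### A.1. An Inequality for Edited Samples

Let $\mu$ be a distribution on $Z$ and let $0<s\le r\le\frac12$. For $i\le N$, draw $z_i,z_i'\sim\mu$ and $b_i\sim\text{Bernoulli}(r)$, all independently. Given these draws, form an edited sample independently across coordinates:

- With probability $s$, coordinate $i$ is redrawn from $\mu$.
- Otherwise it is $z_i$ if $b_i=0$, and is equally likely to be $z_i$ or $z_i'$ if $b_i=1$.

Let $O$ be the resulting random distribution on $Z^N$, and let $OF$ be the mean of $F$ under $O$.

**Lemma A1:** There is an absolute $c_0>0$ such that, with $\ell=\log(er/s)$ and $p=c_0r/\ell$, every $F:Z^N\to(0,\infty)$ satisfies

$$E[(OF)^{-p}]\cdot E[F(z_1,\dots,z_N)^p]\le1.\tag{A1}$$

**Proof:** Take $c_0\le\frac12$, so that $p\le\frac14$. First let $N=1$ and scale $F$ to have mean one. Put $G=(1-s)F(z)+s$, define $G'$ likewise from $z'$, and let $\Delta=|\log(G/G')|$. Then $OF=G$ if $b=0$ and $OF=(G+G')/2$ if $b=1$.

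Since $p\log(1/s)\le c_0(r\log(1/r)+r)\le c_0$, we have $G^p\ge s^p\ge\frac12$. Thus $u=EG^p\ge\frac12$, while $v=EG^{-p}\ge1$ by Jensen's inequality. Write

$$EF^p=u-\alpha,\qquad E(OF)^{-p}=v-\beta.$$

Concavity and $G-F=s(1-G)/(1-s)$ give

$$\alpha\ge\frac{ps}{1-s}E[G^{p-1}(1-G)]=\frac{ps}{2(1-s)}E\big[\min(G,G')^p(1-e^{-(1-p)\Delta})(e^\Delta-1)\big].$$

Hence

$$\alpha\ge (ps/8)\,E[e^\Delta;\ \Delta>4].\tag{A2}$$

The arithmetic-geometric mean inequality gives

$$\beta\ge rE\big[(GG')^{-p/2}\{1-\cosh(\Delta/2)^{-p}\}\big].$$

On $\{G'\le2,\ \Delta\le4\ell\}$ we have $p\Delta\le1$, $(GG')^{-p/2}\ge c$, and $\log\cosh(\Delta/2)\ge c\Delta^2/\ell$. Hence

$$\beta\ge c\,(rp/\ell)\,E[\Delta^2;\ G'\le2,\ \Delta\le4\ell].\tag{A3}$$

Next, $uv-1=E[\cosh(p\Delta)-1]$. Introduce a third independent copy $G''$, conditioned on $G''\le2$, an event of probability at least $\frac12$. Then $\Delta$ is at most twice the larger of $|\log(G/G'')|$ and $|\log(G'/G'')|$. It follows that

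$$uv-1\le4E[\cosh(2p\Delta)-1;\ G'\le2]\le8p^2E[\Delta^2e^{2p\Delta};\ G'\le2].$$

By (A3), the part with $\Delta\le4\ell$ is at most $Cc_0\beta$. When $\Delta>4\ell$, we have $\Delta^2e^{2p\Delta}\le Ce^{3\Delta/4}\le C(s/r)e^\Delta$. By (A2), that part is at most $Cc_0\alpha$. For small $c_0$, therefore,

$$(u-\alpha)(v-\beta)\le uv-\max(\alpha,\beta/2)\le1.$$

For general $N$, write $\|F\|_q=(EF^q)^{1/q}$. The claim is $\|OF\|_{-p}\ge\|F\|_p$. Let $O_1$ edit the first coordinate, and condition on $(z_1,z_1',b_1)$. By induction, the conditional $(-p)$-norm of $OF$ is at least the $p$-norm of $O_1F$ over the other coordinates. By the reverse Minkowski inequality, this is at least $O_1\bar F$, where $\bar F(z)=\|F(z,\cdot)\|_p$. Apply the case $N=1$ to $\bar F$. Q.E.D.

### A.2. Dispersion Makes Further Subjects Valuable

Let $w_N(\theta)$ be the smallest median of $U_N$ in state $\theta$, and put $\tau_N(\varepsilon)=\Pr(|U_N-w_N(\theta)|\ge\varepsilon)$.

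**Lemma A2:** There is an absolute $C_1\ge1000$ with the following property. Let $K\le n\le N<2n$ and $0<\delta\le1$. Put

$$\lambda=\log(2L/\delta),\qquad \varepsilon_0=\max\{\tfrac14\sqrt{\delta K/n},\ C_1\sqrt{\lambda/n}\}.$$

For $\varepsilon_0\le\varepsilon\le1$ and $m=\lceil C_1\sqrt{n\lambda}/\varepsilon\rceil$,

$$\tau_N(2\varepsilon)\le\frac{\tau_N(\varepsilon)}8+C\Big[\frac{B_{N+2m}-B_N}{\varepsilon}+e^{-\sqrt n\,\varepsilon}+\frac{\delta^2}K\Big].\tag{A4}$$

**Proof:** Note that $m\le n$. Set

$$r=\frac m{8n},\qquad h=\frac{m\varepsilon^2}{1000},\qquad s=\frac{r\delta^2}{C_2L^2},$$

where $C_2\ge1$ is chosen in Step 2, independently of $C_1$. Then $h\ge\sqrt n\,\varepsilon\ge1$ and $h\ge r\delta K/2000$. In Lemma A1 we have $\ell\le C\lambda$, so $ph\ge cm^2\varepsilon^2/(n\lambda)\ge cC_1^2$. Choose $C_1$ so that $e^{-ph}\le1/16$.

Fix $\theta$. Let $\mu$ be the distribution of one subject, and write $U(\psi)=U(\theta,\zeta_N(\psi))$. Say that the draws $(z_i,z_i',b_i)_{i\le N}$ *reach* a set $\mathcal E\subset Z^N$ if $O(\mathcal E)\ge e^{-2h}$. Let $g_\theta$ be the probability that they reach $\{\psi:U(\psi)\ge U_N+\varepsilon\}$.

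*Step 1: Tail probabilities are controlled by $g_\theta$.* For a fixed set $\mathcal E$, let $f=\mu^N(\mathcal E)$, and let $q$ be the probability of not reaching it. Apply (A1) with $F=1$ on $\mathcal E$ and $F=e^{-h}$ elsewhere. Always $OF\le1$, and $OF\le e^{-h}(1+e^{-h})$ when $\mathcal E$ is not reached. Thus

$$\{f+e^{-ph}(1-f)\}\{qe^{ph}+1-q\}\le1+e^{-h}.$$

Expanding the product yields

$$fq\le\tfrac1{16}(1-f)(1-q)+e^{-h}.\tag{A5}$$

Write $w=w_N(\theta)$ and $\tau^\pm(\varepsilon)=Q_\theta[\pm(U_N-w)\ge\varepsilon]$.

For $\mathcal E=\{U>w-\varepsilon\}$, we have $f\ge\frac12$ and $\tau^-(2\varepsilon)\le q+g_\theta$. By (A5),

$$\tau^-(2\varepsilon)\le\tau^-(\varepsilon)/8+g_\theta+2e^{-h}.$$

For $\mathcal E=\{U\ge w+2\varepsilon\}$, we have $1-q\le\tau^+(\varepsilon)+g_\theta\le\frac12+g_\theta$, so $fq\ge f/2-g_\theta$. By (A5),

$$\tau^+(2\varepsilon)\le\tau^+(\varepsilon)/8+3g_\theta+2e^{-h}.$$

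Adding and integrating gives

$$\tau_N(2\varepsilon)\le\tau_N(\varepsilon)/8+4\int g_\theta\,d\Pi+4e^{-h}.\tag{A6}$$

*Step 2: Editing without knowledge of $\theta$.* Give the planner $2m$ more subjects. The planner draws the $b_i$ and uses the first $m$ new subjects as the $z_i'$ for coordinates with $b_i=1$. The planner also draws $n'\sim\text{Poisson}(n/4)$, counts the occurrences $n_z$ of each $z$ among the first $n'$ original subjects, and sets

$$\hat\mu(z)=\frac{n_z+1}{n'+|Z|}.$$

If $\sum b_i>m$ or $n'>n$, the planner simply keeps $a_0=\zeta_N(\psi_N)$. Chernoff bounds show that this has probability at most $2e^{-m/3}\le2e^{-h}$. For the analysis, supply any missing observations by fictitious independent draws.

The $n_z$ are independent Poisson variables with means $\nu_z=n\mu(z)/4$. Let

$$S=\sum_z\frac{(\nu_z-n_z-1)^2}{n_z+1}.$$

Each summand has second moment at most $C$. If $\nu_z\le1$, this holds because the summand is at most $n_z+1$. If $\nu_z>1$, use $(n_z+1)^{-2}\le2/[(n_z+1)(n_z+2)]$ and shift the Poisson index by two. This bounds the second moment by $2\nu_z^{-2}E(\nu_z-n_z+1)^4\le C$.

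Since $|Z|=2KL$, Chebyshev's inequality gives $S\le CKL/\delta$ except with probability $C\delta^2/K$. Let $\mathcal G$ be the event that this bound holds, $\sum b_i\le m$, and $n'\le n$.

The quantity $\chi^2=\sum_z\mu(z)^2/\hat\mu(z)-1$ is the variance of $\mu/\hat\mu$ under $\hat\mu$. Bounding it by the mean square about $4(n'+|Z|)/n$ gives $\chi^2\le16(n'+|Z|)S/n^2$. On $\mathcal G$, therefore, $N\chi^2\le CKL^2/\delta$. Choose $C_2$ so that $sN\chi^2\le r\delta K/2000\le h$ on $\mathcal G$.

Define $\hat O$ as $O$, with $\hat\mu$ used for the redraws. By joint convexity of $(u,v)\mapsto u^2/v$, each coordinate satisfies $\sum_zO_i(z)^2/\hat O_i(z)\le1+s\chi^2$. The Cauchy–Schwarz inequality then gives $O(\mathcal E)^2\le\hat O(\mathcal E)e^{sN\chi^2}$ for all $\mathcal E$. Thus, on $\mathcal G$, every set that is reached has $\hat O(\mathcal E)\ge e^{-5h}$.

*Step 3: A competitor to the Bayes rule.* The planner draws $\lceil e^{6h}\rceil$ samples from $\hat O$ and applies $\zeta_N$ to each. Using (3) on the last $m$ subjects, the planner estimates each candidate's gain over $a_0$. The planner switches to the first candidate with estimated gain at least $\varepsilon/2$, and keeps $a_0$ if there is none.

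Each estimate averages $m$ independent terms in $[-2,2]$. An error of at least $u$ in a given direction thus has probability at most $e^{-mu^2/8}$. On the intersection of $\mathcal G$ and the event defining $g_\theta$, some candidate has true gain at least $\varepsilon$, except with probability $\exp(-e^h)$. Hence

$$Q_\theta(\text{switch})\ge g_\theta-Ce^{-h}-C\delta^2/K.$$

Let $\gamma^*$ be the true gain of the selected allocation. Summing over candidates,

$$E_\theta[(\varepsilon/4-\gamma^*)_+;\ \text{switch}]\le2e^{6h}\sup_{u\ge0}u\,e^{-m(\varepsilon/4+u)^2/8}\le2\varepsilon e^{-h}.$$

Therefore $E_\theta\gamma^*\ge(\varepsilon/4)Q_\theta(\text{switch})-2\varepsilon e^{-h}$.

The competitor is a randomized rule that uses $N+2m$ subjects and selects from $\mathcal A$. Bayes optimality implies $\int E_\theta\gamma^*\,d\Pi\le B_{N+2m}-B_N$. Consequently,

$$\int g_\theta\,d\Pi\le4(B_{N+2m}-B_N)/\varepsilon+Ce^{-h}+C\delta^2/K.$$

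Insert this in (A6). Q.E.D.

### A.3. Proof of Proposition 1

Let $\rho=\sqrt{K/n}$, and take $\lambda$ and $\varepsilon_0$ from Lemma A2. For part (a), set $\delta=K^{-1/2}$, so that $\lambda\le2\log(KL)$. If $\lambda>K$, both (4) and (5) follow from (2). Assume henceforth that $\lambda\le K$.

Fix $n\le N<2n$ and put $\Upsilon=|U_N-w_N(\theta)|$. A median of $D_N$ is at most $2E_\theta D_N$, so $\Upsilon\le D_N+2E_\theta D_N$. By (2), $E\Upsilon^4\le C\rho^4$.

Let $\varepsilon_j=2^j\varepsilon_0$. We can choose $J$ with $2^J\le C/\delta$ such that

$$E[\Upsilon^2;\ \Upsilon\ge\varepsilon_J]\le C\rho^4/\varepsilon_J^2\le\delta\rho^2/2.$$

With $\Sigma=\sum_{j\le J}\varepsilon_j^2\tau_N(\varepsilon_j)$, it follows that

$$V_N\le E\Upsilon^2\le\varepsilon_0^2+3\Sigma+\delta\rho^2/2.$$

For $\varepsilon_j\le1$, let $m_j$ be the value of $m$ in Lemma A2, and let $\eta_j$ be the bracketed expression in (A4). For $\varepsilon_j>1$, the tail probabilities vanish, and I set $\eta_j=0$. Multiplying (A4) by $4\varepsilon_j^2$ and summing gives

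$$\Sigma\le\varepsilon_0^2+\Sigma/2+C\sum_{j<J}\varepsilon_j^2\eta_j.$$

Moreover,

$$7\varepsilon_0^2\le\frac{\delta\rho^2}2+\frac{C\lambda}n,\qquad\sum_j\varepsilon_j^2e^{-\sqrt n\,\varepsilon_j}\le\frac Cn,\qquad\sum_{j<J}\frac{\varepsilon_j^2\delta^2}K\le\frac{C\varepsilon_0^2}K\le\frac Cn.$$

Since $\varepsilon_jm_j\le C\sqrt{n\lambda}$, we obtain

$$V_N\le\delta\rho^2+\frac{C\lambda}n+C\sqrt{n\lambda}\sum_{j<J,\ \varepsilon_j\le1}\frac{B_{N+2m_j}-B_N}{m_j}.\tag{A7}$$

**Part (a):** Let $n$ be optimal at cost $\kappa$. Comparison with $\lfloor n/2\rfloor$ and (2) give $\kappa\le C\rho/n$. (When $n=1$, this follows from $\kappa\le1$.) Comparison with $n+2m_j$ gives $B_{n+2m_j}-B_n\le2m_j\kappa$. The last term of (A7) is thus at most $CJ\sqrt{K\lambda}/n$. Since $J\le C\log(2K)$ and $\delta\rho^2=\sqrt K/n$, this proves (4).

**Part (b):** Telescoping gives

$$\sum_{N=n}^{2n-1}(B_{N+2m}-B_N)\le2m(B^*-B_n)\le Cm\rho.$$

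Inequality (A7) bounds $(V_N-\delta\rho^2)_+$ by its last two terms. Their sum over $N$ is at most $C\lambda+CJ\sqrt{K\lambda}$, which proves (5). Taking $\delta=K^{-1/2}$ gives the statement about the average. Q.E.D.

### A.4. Proof of Proposition 2

Choose absolute constants in the following order: $\gamma$ small, an integer $R_0$ large, and $K_0$ large. Put

$$H=\lfloor K/2\rfloor,\quad d=\sqrt{\gamma K/n},\quad q=\min\{L-1,\lfloor e^{K/R_0}\rfloor\},\quad\Lambda=\log q,\quad R=\Big\lfloor\frac K{\max(2,\Lambda)}\Big\rfloor.$$

Then $R_0\le R\le K/2$ and $R\Lambda\le K$.

**The States:** There are three kinds of cells.

- Each of $H$ *payoff cells* has a sign $v_x=\pm1$. Its outcome under treatment $t$ is Bernoulli with mean $[1+dv_x(2t-1)]/2$.
- Each of $R$ *signal cells* has a symbol, one of $q$ fixed nonzero elements of $Y$. Under either treatment, its outcome is that symbol with probability $d^2$ and is zero otherwise.
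- All other cells have outcome zero.

A state lists the signs and symbols. Welfare equals a quantity that does not depend on $a$, plus $gA$, where

$$g=\frac{dH}{2K},\qquad A=\frac1H\sum_{\text{payoff }x}v_x(2a(x)-1)\in[-1,1].$$

**The Likelihood Ratio:** Let $Q_0$ be the uniform mixture of $Q_\theta$ over all these states, and let $\iota_N=\log[Q_\theta(\psi_N)/Q_0(\psi_N)]$. Let $\ell_x$ be the log likelihood ratio of $v_x$ to $-v_x$ in payoff cell $x$. Let $k_x$ count the nonzero outcomes in signal cell $x$. Under $Q_\theta$,

$$\iota_N=\sum_{i\le N}\xi_i-\Xi,\qquad\Xi=\sum_{\text{payoff }x}\log\cosh(\ell_x/2)+\Lambda\sum_{\text{signal }x}(k_x-1)_+\ge0.$$

Here the $\xi_i$ are i.i.d. With $b=\log[(1+d)/(1-d)]\in[2d,3d]$, a payoff subject has $\xi_i=\pm b/2$ with probabilities $(1\pm d)/2$. A subject showing a symbol has $\xi_i=\Lambda$. All others have $\xi_i=0$.

Put $\sigma^2=nE\xi_1^2$. Direct calculation gives

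$$nE\xi_1\le2\gamma K,\qquad\sigma^2\ge\gamma(K/3+R\Lambda^2)\ge c\gamma K(1+\Lambda),\qquad(E\xi_1)^2\le\gamma E\xi_1^2.$$

Let $n\le N\le40n$. Deleting a payoff subject changes $\Xi$ by at most $b(|\ell_x'|+b)/4$, where $\ell_x'$ omits that subject and $E\ell_x'^2\le C\gamma$. Deleting a signal subject changes $\Xi$ only if the subject shows a symbol that another subject also shows. This has probability at most $(R\gamma/n)\,40\gamma$, and the change is $\Lambda$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}_\theta\Xi\le C\gamma^2(K+R\Lambda^2)\le C\gamma\sigma^2.$$

The sum $\sum\xi_i$ has variance at least $\sigma^2/2$. Its Berry–Esseen error is at most $C\max|\xi_1|/\sigma\le C[n^{-1/2}+(\gamma R_0)^{-1/2}]$. A standard normal variable exceeds $0.3\sqrt2$ with probability above $\frac13$. Applying Chebyshev's inequality to $\Xi$ at distance $0.1\sigma$, and writing $I_N=E_\theta\iota_N$, we obtain

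$$Q_\theta(\iota_N\ge I_N+0.2\sigma)\ge0.3,\qquad Q_\theta(\iota_N\le I_N-0.2\sigma)\ge0.3.\tag{A8}$$

By symmetry, $I_N$ is the mutual information between a uniform state and $\psi_N$. Subjects are independent given the state, so

$$0\le I_{N+1}-I_N\le I_1\le2\gamma K/n.$$

Let $M=\lceil e^{I_n}\rceil\le2e^{2\gamma K}$. Let $\mathcal N$ consist of those $N\in[n,2n)$ with $N-n\le n\sigma/(20\gamma K)$. Then $|\mathcal N|\ge cn\min\{1,\sqrt{(\log L)/K}\}$. By (A8),

$$Q_\theta(\iota_N\ge\log M+\sigma/10)\ge0.3\quad\text{for }n\le N\le40n,\tag{A9}$$

$$Q_\theta(\iota_N\le\log M-\sigma/10)\ge0.3\quad\text{for }N\in\mathcal N.\tag{A10}$$

**The Prior:** Draw a list $\theta_1,\dots,\theta_M$ independently and uniformly, and give each index prior probability $1/M$. Write $Q_j$ for sampling under $\theta_j$, and $A_j$ for the value of $A$ at $\theta_j$ and the Bayes allocation.

Call the list *separated* if every two of its sign vectors have inner product at most $H/8$. Separation fails with probability at most $M^2e^{-H/128}\le4e^{-cK}$.

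An index with posterior probability above $\frac12$ has $A_j=1$. Given $\theta_j$ and the data, the other indices' likelihood ratios to $Q_0$ have expected sum $M-1$. Let $e_{jN}$ be the $Q_j$-probability that the event in (A9) occurs but index $j$ has posterior probability at most $\frac12$. By Markov's inequality, its mean over lists is at most $e^{-\sigma/10}$. Also,

$$Q_j(A_j=1)\ge0.3-e_{jN}.\tag{A11}$$

In a separated list, at most eight indices have $A_j\ge\frac12$. Indeed, if $k$ indices do, the Cauchy–Schwarz inequality applied to the sum of their sign vectors gives $k^2/4\le k+k^2/8$.

Let $e_{jN}'$ be the $Q_j$-probability that the event in (A10) occurs and $A_j\ge\frac12$. On that event, $Q_j(\psi_N)\le Me^{-\sigma/10}Q_0(\psi_N)$. For a separated list, the average of $e_{jN}'$ over $j$ is therefore at most $8e^{-\sigma/10}$, however ties are resolved. For $N\in\mathcal N$,

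$$Q_j(A_j<\tfrac12)\ge0.3-e_{jN}'.\tag{A12}$$

**Part (a):** For $N\in\mathcal N$,

$$\operatorname{Var}_j(A_j)\ge\tfrac14Q_j(A_j=1)\,Q_j(A_j<\tfrac12)\ge\tfrac14[0.09-0.3(e_{jN}+e_{jN}')].$$

Let $\underline V_N$ be the least value of $V_N$ across Bayes rules. For large $K_0$, its mean over lists is at least $0.02g^2$. Some list therefore makes the average of $\underline V_N$ over $\mathcal N$ at least $0.02g^2$. Since $\underline V_N\le g^2$, at least one percent of $\mathcal N$ has $\underline V_N\ge0.01g^2$. Finally, $g^2\ge\gamma K/(36n)$.

**Part (b):** Take $n=K$ and $L=2$. Then $d^2=\gamma$, $g\ge c$, $\sigma\ge c\sqrt n$, and only payoff cells are informative. Fix a separated list for which $M^{-1}\sum_je_{jN}\le n^{-2}$ for all $n\le N\le40n$. One exists by Markov's inequality and a union bound. Write $\bar D_N=B^*-B_N$, and take the cost to be $\kappa=g/(300n)$.

By (A12), $\bar D_N\ge\bar D_n\ge g/7$ for $N\le n$. Any two listed states differ in at least $K/7$ cells, so their Hellinger affinity for one subject is at most $1-\gamma/14$. With $30n$ subjects, maximum likelihood therefore errs with probability at most $Me^{-30\gamma n/14}\le2e^{-\gamma n/7}$. Hence $\bar D_N+\kappa N<g/8$ at $N=30n$. It follows that a cost-optimal $N$ exists and lies in $[n,40n]$. Fix this $N$.

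Let $\pi=H/K\le\frac12$, and let $S_N\sim\text{Binomial}(N,\pi)$ count the payoff subjects. Then $\bar D_N=Ef(S_N)$, where $f(k)\in[0,1]$ is the Bayes regret with $k$ payoff subjects. We have

$$\Pr(S_{N-1}=k)=\Pr(S_N=k)\,\frac{N-k}{N(1-\pi)}.$$

Optimality of $N$ and Hoeffding's inequality give

$$\kappa\le\bar D_{N-1}-\bar D_N=\frac{E[f(S_N)(N\pi-S_N)]}{N(1-\pi)}\le\frac2N\Big(\sqrt{N\log N}\,\bar D_N+\frac1N\Big).$$

Thus $\bar D_N\ge c/\sqrt{N\log N}$.

It remains to convert regret into variance. Condition on the data. If one index has posterior probability above $\frac12$, the Bayes rule follows its signs. Regret is then zero unless the true index has $A_j\le\frac18$. If there is no such index, the posterior probability that $A_j\le\frac34$ is at least $\frac12$, because separation allows at most one index with $A_j>\frac34$.

Regret never exceeds $2g$, so these two cases give $\Pr(A_j\le\frac34)\ge\bar D_N/(4g)$. Using (A11),

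$$V_N\ge\frac{g^2}{16M}\sum_jQ_j(A_j=1)\,Q_j(A_j\le\tfrac34)\ge\frac{g^2}{16}\Big(\frac{0.3\,\bar D_N}{4g}-n^{-2}\Big)\ge\frac c{\sqrt{N\log N}}.$$

Q.E.D.
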